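\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}

\title{Tensor Contractions with Less Arithmetic and IO:\\
Tiling Is Optimal among Block Algorithms\\ Exactly When a Cut Certifies It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a tensor contraction is executed as a loop nest, its IO complexity is given by a linear program and is attained by tiling. For matrix multiplication, Strassen-like algorithms beat this bound by working on linear combinations of the entries. We ask for which contractions, loop bounds and memory sizes this can be done.

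In this paper, we answer the question for \emph{block algorithms}, which encode each input linearly, solve multilinear subproblems that fit in fast memory, and decode linearly. We work over an infinite field. We allow every fixed contraction whose indices each occur in at least two arrays, and all loop bounds and memory sizes that are fixed powers of a parameter $n$. There are two cases. If the tiling bound equals an elementary rank bound given by a cut of the arrays, then tiling is optimal among block algorithms up to a constant factor. Otherwise a block algorithm beats tiling by a factor $n^{\varepsilon}$. In the second case we also obtain a sequential algorithm with polynomially less IO than tiling and polynomially less arithmetic than the loop nest, counting all encoding and decoding.

For example, the tiling bound for counting $k$-cliques in $h$-uniform hypergraphs can be beaten for every memory size $n^\mu$, $0<\mu<h$, whenever $h$ does not divide $k$. At memory size one, the theorem says that a hypergraph tensor has maximal asymptotic rank if and only if the hypergraph is $2$-colorable. The general $\varepsilon$ is not explicit. For the Loomis--Whitney contraction of four arrays we lower the IO from $M(n^3/M)^{4/3}$ to $O(M(n^3/M)^{1.32})$ when $n^{6/5}\le M\le n^3$.
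\end{abstract}

\section{Introduction}

The cost of a computation on large arrays has two parts. Its arithmetic complexity counts field operations. Its IO complexity counts words moved between a fast memory of size $M$ and a slow memory. Hong and Kung \cite{HK} proved that classical matrix multiplication has IO complexity $\Omega(n^3/\sqrt M)$, and cutting the three loops into tiles attains this. Similar bounds have since been proved for many computations.

These bounds assume that a prescribed set of operations is carried out. Strassen's algorithm \cite{Str69} escapes the bound of Hong and Kung because it carries out other operations. Ballard, Demmel, Holtz and Schwartz \cite{BDHS} then proved a bound for recursive Strassen-like algorithms, and Wu, Jiang, Shao and Xu \cite{WJSX} escaped that bound by regrouping the linear operations of a $\langle3,3,3;23\rangle$-algorithm. So it is natural to ask which IO lower bounds survive when the data may be encoded. We settle this for the tiling bounds of tensor contractions.

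\subsection{Previous Research}

Christ, Demmel, Knight, Scanlon and Yelick \cite{CDKSY} extended the Hong--Kung bound to loop nests through H\"older--Brascamp--Lieb inequalities. Dinh and Demmel \cite{DD} gave tight bounds and tilings for arbitrary loop bounds when every subscript is a subset of the loop indices, as it is in a tensor contraction. Both papers assume that every iteration of the nest is executed.

Cenk and Hasan \cite{CH} organize a fast matrix multiplication in three phases: encode, multiply, decode. The methods of Karstadt and Schwartz \cite{KS}, Beniamini and Schwartz \cite{BS}, and Wu et al.\ \cite{WJSX} rearrange the linear phases. In all of them, the saving over the classical algorithm rests on a decomposition of small tensor rank.

With four or more arrays such a decomposition may not exist. The standard example is the Loomis--Whitney contraction
\[
\LW_m(n)=\sum_{y\in[n]^m}\ \prod_{a=1}^m f_a(y_1,\dots,y_{a-1},y_{a+1},\dots,y_m).
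\]
For $m=3$ it is matrix multiplication. For $m\ge4$ its rank is exactly $n^m$; see Brand et al.\ \cite{Brand} on the gap between rank and circuit size for many modes. Recently Fischer \cite{Fis}, Alman, Li, Pant, Pratt and Williams \cite{ALPPW}, and Chan, Itakura, Ma and Yu \cite{CIMY} refuted the hyperclique hypothesis. In particular $\LW_m(n)$ needs only $O(n^{m-\varepsilon})$ operations. This operation count by itself improves on the tiling bound $n^m/M^{1/(m-1)}$ only if $M<n^{(m-1)\varepsilon}$.

For contractions in which every index occurs in exactly two arrays, it is known when the asymptotic rank is below the number of iterations: this happens exactly for nonbipartite graphs, by the work of Christandl and Zuiddam on odd cycles \cite{CZ}.

\subsection{Our Contribution}

A \emph{contraction} has arrays $f_1,\dots,f_m$ and indices $y_1,\dots,y_d$. Index $y_i$ ranges over $[N_i]$ and occurs in the arrays of a set $E_i\subseteq[m]$. We always assume $|E_i|\ge2$; an index that occurs in one array can be removed in a single pass. Let $y|_a$ be the list of indices of array $a$. The loop nest and its tensor are
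\[
\textbf{for all } y:\quad f_m(y|_m)\mathrel{+}=\prod_{a<m}f_a(y|_a),
\qquad\qquad T=\sum_y\prod_{a=1}^m f_a(y|_a).
\]

\begin{definition}
A \emph{block} with capacities $M_1,\dots,M_m$ is a multilinear form in $f_1,\dots,f_m$ that depends on each $f_a$ only through at most $M_a$ linear functions. The \emph{block rank} $\BR(T)$ is the least number of blocks whose sum is $T$. A \emph{block algorithm} evaluates the contraction by such a sum.
\end{definition}

These sums are also called block term decompositions \cite{DL}. A tiling is a block algorithm. So is a Strassen-like algorithm whose recursion stops when the subproblem fits in fast memory. Block rank is also the number of processors needed in one parallel round, if the arrays are linearly coded and each processor exchanges $M_a$ words for array $a$.

Fix reals $\beta_i>0$ and $\mu_a\ge0$, and let $N_i=\lceil n^{\beta_i}\rceil$ and $M_a=\lceil n^{\mu_a}\rceil$. For a vector $v$ and a set $S$, write $v(S)=\sum_{a\in S}v_a$, and write $|v|$ for the sum of all entries. Tiles with sides $n^{\lambda_i}$ give $\BR(T)=O(n^\tau)$, where the \emph{tiling exponent} is
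\begin{equation}\label{eq:tau}
\tau=\min\Big\{|\beta|-|\lambda|\ :\ 0\le\lambda_i\le\beta_i\ \text{ for all } i,\quad \sum_{i:\,a\in E_i}\lambda_i\le\mu_a\ \text{ for all } a\Big\}.
\end{equation}
A set $L$ \emph{splits} a set $E$ if $E\cap L\neq\emptyset$ and $E\not\subseteq L$. The \emph{cut exponent} is
\[
\kappa=\max_{L\subseteq[m]}\Big(\sum_{i:\ L\text{ splits }E_i}\beta_i\ -\ \mu(L)\Big).
\]
Comparing matrix ranks across the cut gives $\BR(T)=\Omega(n^\kappa)$ (Observation \ref{obs:cut}). Our main theorem says that this simple argument is the only reason why tiling can be optimal.

\begin{theorem}\label{thm:main}
Fix an infinite field, a contraction, and $\beta,\mu$ as above.
\begin{enumerate}
\item If $\kappa=\tau$, then $\BR(T)=\Theta(n^\tau)$.
\item If $\kappa<\tau$, then $\BR(T)=O(n^{\tau-\varepsilon})$ for some $\varepsilon>0$.
\end{enumerate}
\end{theorem}

Now let all $\mu_a$ equal one number $\mu$, and let the fast memory hold $O(M)$ field elements, where $M=n^\mu$. Algorithms are straight-line programs that may use field constants. If $\tau>0$, executing the loop nest takes $\Theta(n^{|\beta|})$ operations, and its best schedule has IO complexity $\Theta(n^{\tau+\mu})$ \cite{DD}.

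\begin{theorem}\label{thm:io}
Over an infinite field, suppose that all $\mu_a$ equal $\mu$ and that $\kappa<\tau$. Then for some $\varepsilon>0$, one algorithm computes the contraction with arithmetic complexity $O(n^{|\beta|-\varepsilon})$ and IO complexity $O(n^{\tau+\mu-\varepsilon})$, including all encoding and decoding.
\end{theorem}

Table \ref{tab:res} lists some consequences. To our knowledge, no algorithm was known to beat the tiling bound of $\LW_m$, $m\ge4$, for a large fast memory.

\begin{table}[t]\centering\small
\caption{Contractions with all loop bounds $n$ and $M=n^\mu$}\label{tab:res}
\begin{tabular}{llll}
\toprule
Contraction & Memory & IO of tiling & This paper\\
\midrule
$\LW_4$ & $6/5\le\mu<3$ & $M(n^3/M)^{4/3}$ & $O(M(n^3/M)^{1.32})$\\
$\LW_m$, $m\ge4$ & $0<\mu<m-1$ & $n^m/M^{1/(m-1)}$ & smaller by $n^\varepsilon$\\
$h$-uniform $k$-clique, $h\nmid k$ & $0<\mu<h$ & $n^k/M^{k/h-1}$ & smaller by $n^\varepsilon$\\
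$h$-uniform $k$-clique, $h\mid k$ & $0<\mu<h$ & $n^k/M^{k/h-1}$ & optimal for block algorithms\\
\bottomrule
\end{tabular}
\end{table}

The proof superposes many independent instances and pays separately for the unwanted products. This idea is Pan's trilinear aggregation \cite{Pan}. Here the unwanted products need not have small rank; it is enough that they need fewer blocks. We measure this with Strassen's asymptotic spectrum \cite{Str88}, and we choose the superposition by a Reed--Solomon code. To handle indices that fit entirely inside a tile, we extend to many modes the separation step from the proof of $\omega\le9/4$ \cite{OAI}. The hyperclique results are used only in Theorem \ref{thm:io}.

The results have three limits. The lower bound in Theorem \ref{thm:main} applies to block algorithms only; an algorithm that multiplies intermediate sums, as variable elimination does, can beat it. The general $\varepsilon$ comes from a compactness argument, and we make no practical claim. Finally, the theorems do not improve on the known fast algorithms for matrix multiplication itself.

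\subsection{Organization}

Section 2 collects the algebraic tools. Section 3 constructs the identities, proves Theorem \ref{thm:main} and describes the algorithm. Section 4 analyzes its complexity and proves Theorem \ref{thm:io}. Section 5 gives examples.

\section{Preliminary}

Let $\F$ be an infinite field. We add a mode $0$ to the $m$ arrays and put $P=\{0,1,\dots,m\}$. A tensor is a multilinear form with one set of variables for each mode in $P$. A mode that is not mentioned has a single variable, which multiplies the whole form. We write $S\le T$ if $S$ arises from $T$ by a linear substitution in each mode. Direct sums and Kronecker products are denoted by $\oplus$ and $\otimes$.

For $E\subseteq P$, let
\[
U_E(N)=\sum_{j=1}^N\prod_{c\in E}f_c(j),\qquad \langle N\rangle=U_P(N).
\]
The tensor of a contraction is $\bigotimes_iU_{E_i}(N_i)$.

\begin{observation}\label{obs:cut}
For every $L\subseteq[m]$, we have $\BR(T)\prod_{a\in L}M_a\ge\prod_{i:\,L\text{ splits }E_i}N_i$.
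\end{observation}
\begin{proof}
View a tensor as a matrix whose rows belong to the modes in $L$. Then $U_{E_i}(N_i)$ has rank $N_i$ if $L$ splits $E_i$, and rank $1$ otherwise. A block has rank at most $\prod_{a\in L}M_a$.
\end{proof}

\begin{observation}\label{obs:block}
If $T$ has a single variable in mode $0$ and $T\le\langle r\rangle\otimes\bigotimes_{a=1}^mU_{\{0,a\}}(M_a)$, then $\BR(T)\le r$.
\end{observation}
\begin{proof}
The right side is $\sum_{s\le r}\sum_{j_1,\dots,j_m}f_0(s,j_1,\dots,j_m)\prod_af_a(s,j_a)$ with $j_a\in[M_a]$. The substitution in mode $0$ fixes the coefficients, and each value of $s$ gives one block.
\end{proof}

\begin{definition}
A \emph{spectral point} is a map $\varphi$ from tensors to nonnegative reals that is additive under $\oplus$, multiplicative under $\otimes$, monotone under $\le$, and has $\varphi(\langle1\rangle)=1$.
\end{definition}

\begin{theorem}[Strassen \cite{Str88}; see \cite{CVZ} for any number of modes]\label{thm:str}
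The set of spectral points is compact under pointwise convergence. If $\varphi(S)\le\varphi(T)$ for every spectral point $\varphi$, then $S^{\otimes k}\le\langle2^{o(k)}\rangle\otimes T^{\otimes k}$.
\end{theorem}

Fix a spectral point $\varphi$. For $E\ne\emptyset$, the function $N\mapsto\varphi(U_E(N))$ is multiplicative and nondecreasing, so it equals $N^{p(E)}$ for some $p(E)\ge0$. Put $p(\emptyset)=0$, and note that $\varphi(U_\emptyset(N))\le1$. For $a\in[m]$, put
\[
x_a=p(\{0,a\}).
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $p$ is monotone under inclusion, $p(P)=1$, and $p(E)=0$ if $|E|\le1$.
\item[(b)] $p(E)\le\min\{1,x(E)\}$ for $E\subseteq[m]$. If $p(E)=x(E)$, then $p(\{0,a,b\})=x_a+x_b$ for all distinct $a,b\in E$.
\item[(c)] $\varphi(S\pm T)\le\varphi(S)+\varphi(T)$.
\item[(d)] Give the variables of $T$ integer weights so that every monomial of $T$ has total weight at least $0$. If $S$ is the part of weight $0$, then $\varphi(S)\le\varphi(T)$.
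\end{enumerate}
\end{lemma}
\begin{proof}
For (a), identifying all variables of a mode removes that mode from $E$, and $U_E(N)$ has rank one if $|E|=1$.

For (b), let $E,E'$ be disjoint subsets of $[m]$. Keeping only the diagonal variables in mode $0$ shows $U_{E\cup E'\cup\{0\}}(N)\le U_{E\cup\{0\}}(N)\otimes U_{E'\cup\{0\}}(N)$. Hence $p(E)\le p(E\cup\{0\})\le x(E)$, and also $p(E)\le p(\{0,a,b\})+x(E\setminus\{a,b\})$. Both claims follow.

Part (c) holds because $S\pm T\le S\oplus T$.

For (d), $S^{\otimes k}$ is the part of weight $0$ of $T^{\otimes k}$. Sort its monomials by their weight in each mode. This writes $S^{\otimes k}$ as a sum of $k^{O(1)}$ restrictions of $T^{\otimes k}$. Apply (c) and take $k$-th roots.
\end{proof}

For three modes, the next lemma is a form of the separation step of \cite{OAI} (see also \cite{Li}), and the weight $(g-j)^2$ below is taken from that argument. We extend it by adding one mode at a time.

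\begin{lemma}\label{lem:sep}
Let $I\subseteq P$ with $|I|\ge2$. Let $T=T_1+\dots+T_N$, where in each mode of $I$ the $T_j$ use pairwise disjoint sets of variables. Then $\varphi(T)\ge N^{p(I)}\min_j\varphi(T_j)$.
\end{lemma}
\begin{proof}
We use downward induction on $|I|$. For $I=P$ the sum is direct. Otherwise choose a mode $c\notin I$ and put $I'=I\cup\{c\}$. Let $T'$ be the same sum, except that each $T_j$ has its own copy of the variables of mode $c$. Number the modes of $I$ as $1,\dots,h$ for this proof.

Consider the tensor $\sum\prod_{a\in I'}f_a(t_a)$, summed over integers $|t_a|\le hN$ with $\sum_at_a=0$. It is the constant coefficient of a product of $h+1$ Laurent polynomials. By interpolation it is a restriction of $U_{I'}(CN)$, where $C=2h(h+1)+1$. Take its Kronecker product with $T$. A variable in a mode of $I$ determines $j$, so we may keep only the variables with
\[
t_1=j-(h-1)v_1,\qquad t_a=v_a\quad(2\le a\le h),\qquad t_c=-g,
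\]
where $v_1,\dots,v_h,g\in[N]$. What remains is one copy of $T_j$ for each solution of
\[
g-j=\sum_{a=2}^h(v_a-v_1).
\]
On these solutions,
\[
(g-j)^2=g^2+\big(2(h-1)jv_1-j^2\big)-\sum_{a=2}^h2jv_a .
\]
Each term on the right depends on the variable of one mode. So by Lemma \ref{lem:basic}(d) we may keep only the solutions with $g=j$. On those,
\[
\sum_{a=2}^h(v_a-v_1)^2=\sum_{a=2}^hv_a^2-(h-1)v_1^2 .
\]
A second use of Lemma \ref{lem:basic}(d) leaves the solutions with $g=j$ and $v_1=\dots=v_h$. They form $T'\otimes U_I(N)$. Therefore
\[
\varphi(T')\,N^{p(I)}\le\varphi(T)\,(CN)^{p(I')}.
\]
By induction $\varphi(T')\ge N^{p(I')}\min_j\varphi(T_j)$, so $\varphi(T)\ge C^{-1}N^{p(I)}\min_j\varphi(T_j)$. Apply this inequality to $T^{\otimes k}$, which has $N^k$ summands, and take $k$-th roots to remove $C$.
\end{proof}

\section{The Design of the Algorithm}

\subsection{Aggregation}

\begin{definition}
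Fix a spectral point. A set $E\subseteq P$ is \emph{full} if $p(E)=1$. Two distinct modes $a,b\in[m]$ form an \emph{additive pair} if $p(\{0,a,b\})=x_a+x_b$.
\end{definition}

The following lemma is the core of the paper. It produces a cut from an arbitrary spectral point.

\begin{lemma}\label{lem:core}
For every spectral point and every $w\in\mathbb R^m_{\ge0}$, there is a set $L\subseteq[m]$ such that
\begin{enumerate}
\item[(i)] $L$ splits every full set,
\item[(ii)] $L$ contains no additive pair, and
\item[(iii)] $w(L)\le w\cdot x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $K\subseteq P$ a \emph{blocker} if it meets every full set. Supersets of full sets are full, so $K$ is a blocker exactly when $P\setminus K$ is not full. Let $R$ be the union of the minimal full sets, and let $R'=R\cup\{0\}$. If $E$ is full, then so is $E\cap R$.

Let $L$ be a minimal blocker and $a\in L$. Then $L\setminus\{a\}$ is not a blocker, so
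\begin{equation}\label{eq:minimal}
(P\setminus L)\cup\{a\}\ \text{ is full.}
\end{equation}
A minimal full subset of this set meets $L$, so it contains $a$. Hence $L\subseteq R$.

Let $\C$ be the family of minimal blockers $L$ such that $0\notin L$ and $P\setminus L$ is also a blocker. Every $L\in\C$ satisfies (i). Call $L\in\C$ \emph{crowded} if it contains an additive pair. For each crowded $L$, fix such a pair $a_L,b_L$ and put $I_L=\{0,a_L,b_L\}$.

Suppose the lemma is false. Then $w(L)>w\cdot x$ for every uncrowded $L\in\C$. We will derive a contradiction. We may assume that
\begin{equation}\label{eq:hub}
\C\neq\emptyset\quad\text{or}\quad0\in R .
\end{equation}
Indeed, $\C=\emptyset$ says exactly that no two blockers are disjoint. This is unchanged when the modes are permuted, so in that case we rename a mode of $R$ as $0$.

\medskip\noindent\textbf{Step 1: the instances.}
The inequalities $w(L)>w\cdot x$ are strict and homogeneous, so we may take $w$ integral. Let $k$ be the least value of $w(L)$ over uncrowded $L\in\C$. If there is no such $L$, take $w=0$ and $k=1$. In both cases $k>w\cdot x$.

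Choose a prime $q\ge|w|$. Let $\Omega$ be the additive group of polynomials of degree less than $k$ over $\mathbb Z_q$, so $|\Omega|=q^k$. Give each $a\in[m]$ its own $w_a$ points of $\mathbb Z_q$, disjoint for different $a$. Let $\sigma_a(u)$ be the list of values of $u\in\Omega$ at these points. If $L\in\C$ is uncrowded, then $(\sigma_a(u))_{a\in L}$ determines $u$. We will superpose one instance for each $u\in\Omega$.

\medskip\noindent\textbf{Step 2: names and slots.}
A \emph{name} for a mode $c\in R'$ consists of an \emph{instance} $u\in\Omega$ and a \emph{label} $j_L\in\Omega$ for each crowded $L$ with $c\in I_L$. A name $\nu_0$ for mode $0$ has all the labels, so it induces a name $\nu_0|_c$ for each mode $c$. For $c\in R\setminus\{0\}$, the \emph{slot} $s_c(\nu)$ of a name $\nu$ is the list of
\[
\sigma_c(u),\qquad j_L\ \text{ for each $L$ with }c=a_L,\qquad j_L+u\ \text{ for each $L$ with }c=b_L .
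\]
The slot and the instance together determine the name. Let $D_c$ be the number of possible slots, and put $\Gamma=\prod_{L\text{ crowded}}|\Omega|^{p(I_L)}$. Since the pairs $a_L,b_L$ are additive,
\begin{equation}\label{eq:slots}
\prod_{c\in R\setminus\{0\}}D_c^{\,x_c}\le q^{w\cdot x}\,\Gamma .
\end{equation}
A tuple of names $\nu=(\nu_c)_{c\in R'}$ is \emph{consistent} if $\nu_c=\nu_0|_c$ for all $c$. It is \emph{matching} if $s_c(\nu_c)=s_c(\nu_0|_c)$ for all $c\in R\setminus\{0\}$.

\medskip\noindent\textbf{Step 3: coordinates.}
We define a finite set $Z$ of coordinates of two kinds. Whether a mode $c\in R'$ \emph{sees} a coordinate depends only on its own name.
\begin{itemize}
\item There is one coordinate for each map $t$ from $\Omega$ to the family of full sets. Mode $c$ with instance $u$ sees it if $c\in t(u)$.
\item There is one coordinate $(L,v)$ for each crowded $L$ and each $v\in\Omega$. Every mode outside $L$ sees it. Mode $a_L$ sees it if its label $j_L$ differs from $v$. Mode $b_L$ sees it if its label $j_L$ equals $v$. No other mode of $L$ sees it.
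\end{itemize}
For a tuple $\nu$, let $S_z(\nu)\subseteq R'$ be the set of modes that see $z$. If $\nu$ is consistent, then every $S_z(\nu)$ is full. For the first kind this is clear, and for the second it follows from \eqref{eq:minimal}.

Let $Q$ be a large integer. For each mode $c\in R'$ and each name $\nu_c$, take a new array of variables $f_{c,\nu_c}(y)$. Here $y\in[Q]^Z$, but the array depends only on the coordinates that $c$ sees under $\nu_c$. Put
\[
W(\nu)=\sum_{y\in[Q]^Z}\ \prod_{c\in R'}f_{c,\nu_c}(y)=\bigotimes_{z\in Z}U_{S_z(\nu)}(Q),
\]
\[
H=\sum_{\nu\text{ consistent}}W(\nu),\qquad\qquad G=\sum_{\nu\text{ matching}}W(\nu).
\]

\medskip\noindent\textbf{Step 4: the values of $H$ and $G$.}
Every consistent $\nu$ has $\varphi(W(\nu))=Q^{|Z|}$. Apply Lemma \ref{lem:sep} to $H$ with the sum over the instance $u$ and the set $R'$, which is full. Then apply it, inside each summand, to the sum over each label $j_L$ in turn, with the set $I_L$. This gives
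\begin{equation}\label{eq:H}
\varphi(H)\ge q^k\,\Gamma\,Q^{|Z|}.
\end{equation}

For $c\in R\setminus\{0\}$, let $F_c(y,s_c)$ be the sum of $f_{c,\nu_c}(y)$ over the names with slot $s_c$. For a tuple of slots $s=(s_c)$, let $F_0(y,s)$ be the sum of $f_{0,\nu_0}(y)$ over the names $\nu_0$ with $s_c(\nu_0|_c)=s_c$ for all $c$. Then
\[
G=\sum_{y}\sum_{s}F_0(y,s)\prod_{c\in R\setminus\{0\}}F_c(y,s_c)\ \le\ \big\langle Q^{|Z|}\big\rangle\otimes\bigotimes_{c\in R\setminus\{0\}}U_{\{0,c\}}(D_c).
\]
By \eqref{eq:slots},
\begin{equation}\label{eq:G}
\varphi(G)\le q^{w\cdot x}\,\Gamma\,Q^{|Z|}.
\end{equation}

\medskip\noindent\textbf{Step 5: the unwanted terms are cheaper.}
Let $\nu$ be matching but not consistent. We claim that some $S_z(\nu)$ is not full. Assume that all of them are full. Let $u_c$ be the instance in $\nu_c$. Some $c\in R$ has $u_c\ne u_0$, because a slot and an instance determine a name. We first show:
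\begin{quote}
$(*)$\quad There are no $L\in\C$ and $u\ne u_0$ with $u_c=u$ for all $c\in L$.
\end{quote}
Suppose there are. If $L$ is uncrowded, matching gives $\sigma_c(u)=\sigma_c(u_0)$ for all $c\in L$, and so $u=u_0$. If $L$ is crowded, let $j$ be the label $j_L$ of mode $0$. By matching, mode $a_L$ has label $j$ and mode $b_L$ has label $j+u_0-u\ne j$. So no mode of $L$ sees the coordinate $(L,j)$. Since $L$ is a blocker, $S_{(L,j)}(\nu)$ is not full. This proves $(*)$.

Partition $R'$ into classes according to the value of $u_c$. Suppose two classes are blockers. One of them avoids $0$, and a minimal blocker inside it belongs to $\C$. This contradicts $(*)$. So there is a class $K'$ such that no other class is a blocker.

Suppose $R\not\subseteq K'$. Choose a minimal full set $E\not\subseteq K'$. Define a coordinate $t$ as follows. It maps the instance of $K'$ to $E$, the instance of each other class $K$ to the full set $P\setminus K$, and every remaining instance to $P$. Then $S_t(\nu)=K'\cap E$. This is a proper subset of $E$, so it is not full.

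Therefore $R\subseteq K'$. Some mode of $R$ has an instance other than $u_0$, so $0\notin K'$, and hence $0\notin R$. By \eqref{eq:hub} there is an $L\in\C$. It satisfies $L\subseteq R\subseteq K'$, which contradicts $(*)$. The claim follows.

\medskip\noindent\textbf{Step 6: conclusion.}
Let $\gamma=1-\max\{p(E):E\text{ is not full}\}>0$. By Step 5, each term $W(\nu)$ of $G-H$ has $\varphi(W(\nu))\le Q^{|Z|-\gamma}$. The number of these terms does not depend on $Q$. So \eqref{eq:H}, \eqref{eq:G} and Lemma \ref{lem:basic}(c) give
\[
q^k\,\Gamma\,Q^{|Z|}\le q^{w\cdot x}\,\Gamma\,Q^{|Z|}+O\big(Q^{|Z|-\gamma}\big).
\]
Letting $Q\to\infty$ gives $k\le w\cdot x$, a contradiction.
\end{proof}

\subsection{The Base Identity}

\begin{lemma}\label{lem:strict}
If $\kappa<\tau$, then $\sum_i\beta_i\,p(E_i)-\sum_a\mu_ax_a<\tau$ for every spectral point.
\end{lemma}
\begin{proof}
Let $\lambda$ be optimal in \eqref{eq:tau}, and write $p_i=p(E_i)$. Expanding both sides shows that
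\begin{align*}
\tau-\Big(\sum_i\beta_ip_i-\sum_a\mu_ax_a\Big)
={}&\sum_i(\beta_i-\lambda_i)(1-p_i)+\sum_i\lambda_i\big(x(E_i)-p_i\big)\\
&+\sum_ax_a\Big(\mu_a-\sum_{i:\,a\in E_i}\lambda_i\Big).
\end{align*}
Every term on the right is nonnegative, by Lemma \ref{lem:basic}(b). If the lemma fails, then all of them vanish. Let $J=\{i:\lambda_i=\beta_i\}$, and let $F$ be the set of the other indices. Then $E_i$ is full for $i\in F$, and $p_i=x(E_i)$ for $i\in J$. Put
\[
w_a=\mu_a-\sum_{i\in J:\,a\in E_i}\beta_i\ \ge0 .
\]
Then $\tau=\sum_i\beta_ip_i-\sum_a\mu_ax_a=\beta(F)-w\cdot x$.

Take $L$ from Lemma \ref{lem:core}. By (i), it splits $E_i$ for every $i\in F$. By (ii) and Lemma \ref{lem:basic}(b), $|L\cap E_i|\le1$ for $i\in J$. Since $|E_i|\ge2$, such a set $E_i$ is split exactly when $|L\cap E_i|=1$. So, by (iii),
\[
\kappa\ge\beta(F)+\sum_{i\in J}\beta_i\,|L\cap E_i|-\mu(L)=\beta(F)-w(L)\ge\tau ,
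\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:base}
If $\kappa<\tau$, then there are an integer $n_0\ge2$ and a real $e$ with $0\le e<\tau$ such that the following holds. The contraction $T_0$ with some loop bounds $N_i^0\ge n_0^{\beta_i}$ is a sum of $r_0\le n_0^{e}$ blocks with capacities $M_a^0\le n_0^{\mu_a}$.
\end{lemma}
\begin{proof}
We have $\tau>\kappa\ge0$. By Lemma \ref{lem:strict} and compactness, some $e_0\in[0,\tau)$ satisfies $\sum_i\beta_ip(E_i)-\sum_a\mu_ax_a\le e_0$ for all spectral points. Put $\eta=(\tau-e_0)/3$ and choose an integer $K\ge(d+m+1)/\eta$. All $p(E_i)$ and $x_a$ lie in $[0,1]$. So at every spectral point, the value of $\bigotimes_iU_{E_i}(2^{\lceil K\beta_i\rceil})$ is at most that of
\[
\big\langle2^{\lceil Ke_0\rceil+d+m}\big\rangle\otimes\bigotimes_aU_{\{0,a\}}\big(2^{\lfloor K\mu_a\rfloor}\big).
\]
Apply Theorem \ref{thm:str} and Observation \ref{obs:block} to the $k$-th powers. For large $k$, this gives the lemma with $n_0=2^{Kk}$ and $e=e_0+2\eta$.
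\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part 1 follows from tiling and Observation \ref{obs:cut}. For part 2, let $\ell=\lceil\log_{n_0}n\rceil$. Then $T$ is a restriction of $T_0^{\otimes\ell}$. A Kronecker product of blocks is a block, and the capacities multiply. So $T$ is a sum of $r_0^\ell=O(n^e)$ blocks with capacities $O(n^{\mu_a})$. Partitioning its linear functions cuts each of these into $O(1)$ blocks with capacities $M_a$.
\end{proof}

\subsection{The Algorithm}

From now on all $\mu_a$ equal $\mu$, we assume $\kappa<\tau$, and $\lambda$ is optimal in \eqref{eq:tau}. Let $X_a$ be the \emph{encoding matrix} of array $a$ in Lemma \ref{lem:base}. Its $r_0M_a^0$ rows are the linear functions used by the blocks. By Observation \ref{obs:cut} with $L=\{a\}$, it has at least as many rows as columns.

The algorithm has the three phases of Cenk and Hasan \cite{CH}. It has a parameter $\delta\in(0,\frac12]$. It uses the base identity on a fraction $\delta$ of the digits of each index, and ordinary tiling on the rest.

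\medskip\noindent\textbf{Algorithm 1.} Let $\ell=\lceil\delta\log_{n_0}n\rceil$. Pad with zeros, and write each index as $y_i=(y_i',y_i'')$ with $y_i'\in[N_i^0]^\ell$ and $y_i''\in[\lceil n^{(1-\delta)\beta_i}\rceil]$.
\begin{enumerate}
\item For each input array $a$ and each value of $y''|_a$, apply $X_a^{\otimes\ell}$ along $y'|_a$. Set the encoded output array to zero.
\item Tile the indices $y''$ with sides $\lceil n^{(1-\delta)\lambda_i}\rceil$. For each block of $T_0^{\otimes\ell}$ and each tile, load the corresponding parts of the encoded arrays. Evaluate the Kronecker product of the block and the tile, add the result to the encoded output, and store it.
\item For each value of $y''|_m$, apply the transpose of $X_m^{\otimes\ell}$ to the encoded output, and add the result to $f_m$.
\end{enumerate}
The padded tensor is the Kronecker product of $T_0^{\otimes\ell}$ and the contraction over $y''$. The blocks sum to the first factor and the tiles sum to the second, so the algorithm is correct.

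\section{Complexity}

\subsection{Preliminary of Complexity}

An arithmetic operation on operands in slow memory costs $O(1)$ IO. Let $X$ be a fixed matrix with at most $D$ rows and at most $D$ columns. Applying $X^{\otimes\ell}$ one factor at a time takes $O(\ell D^\ell)$ operations.

We use one result on hypercliques. For every $m\ge3$ there is an $\varepsilon_m\in(0,1)$ such that $\LW_m(s)$ has arithmetic circuits of size $O(s^{m-\varepsilon_m})$ \cite[Theorem 2.1]{Fis}; see also \cite{ALPPW}. By the theorem of Baur and Strassen \cite{BaS}, the same bound holds when $f_m$ is the output array.

\begin{lemma}\label{lem:arith}
Consider a contraction with $m\ge3$ arrays and $V$ iterations. Suppose that each array omits some index whose range has size at least $s^m$. Then any scalar multiple of the contraction can be added to $f_m$ with $O(Vs^{-\varepsilon_m})$ operations and $O(s^m)$ words of extra space.
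\end{lemma}
\begin{proof}
For each array $a$, split off a digit of range $s$ from an index that $a$ omits. An index may supply several distinct digits. Padding changes $V$ by a constant factor. Fix everything except these $m$ digits. Array $a$ does not depend on the $a$-th digit, so what remains is an instance of $\LW_m(s)$. There are $O(V/s^m)$ such instances. Copying, scaling and accumulating cost $O(s^{m-1})$ for each.
\end{proof}

No array contains all the indices. Otherwise every $0\le\lambda\le\beta$ with $|\lambda|=\min\{\mu,|\beta|\}$ would be feasible, and $\tau\le\max\{0,|\beta|-\mu\}\le\kappa$. In particular $m\ge3$.

Suppose first that $|\lambda|\le\mu$, so that $\tau+\mu\ge|\beta|$. Apply Lemma \ref{lem:arith} to the whole contraction, with $s$ a small power of $n$. It takes $O(n^{|\beta|-\varepsilon})$ operations and hence $O(n^{\tau+\mu-\varepsilon})$ IO. So Theorem \ref{thm:io} holds in this case. In the rest of this section we assume $|\lambda|>\mu$ and use Algorithm 1.

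\begin{observation}\label{obs:count}
Put $\theta=\delta(\tau-e)>0$. Step 2 has $O(n^{\tau-\theta})$ iterations, each on $O(n^\mu)$ encoded entries. Steps 1 and 3 take $O(n^{\tau+\mu-\theta}\log n)$ operations.
\end{observation}
\begin{proof}
There are $O(n^{\delta e})$ blocks and $O(n^{(1-\delta)\tau})$ tiles. Each pair uses $O(n^{\delta\mu}\,n^{(1-\delta)\mu})$ entries of each encoded array.

The cut $L=\{a\}$ gives $\sum_{i:\,a\in E_i}\beta_i\le\kappa+\mu<\tau+\mu$. So $y''|_a$ takes $O(n^{(1-\delta)(\tau+\mu)})$ values. For each value, the transform costs $O(\ell(r_0M_a^0)^\ell)=O(n^{\delta(e+\mu)}\log n)$ operations.
\end{proof}

\subsection{Arithmetic Complexity}

\begin{lemma}\label{lem:ac}
For a suitable $\delta$ and some $\varepsilon>0$, Algorithm 1 takes $O(n^{|\beta|-\varepsilon})$ operations, and each iteration of Step 2 runs in $O(n^\mu)$ words.
\end{lemma}
\begin{proof}
Since $\tau+\mu=|\beta|-(|\lambda|-\mu)<|\beta|$, Observation \ref{obs:count} covers Steps 1 and 3.

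Every array $a$ has $\sum_{i:\,a\in E_i}\lambda_i\le\mu<|\lambda|$, so it omits an index with $\lambda_i>0$. Let $\lambda_*$ be the least positive $\lambda_i$, and put $s=\lfloor n^{\lambda_*/(2m)}\rfloor$. Since $\delta\le\frac12$, Lemma \ref{lem:arith} applies to a tile. It evaluates the tile with $O(n^{(1-\delta)|\lambda|-c})$ operations, where $c=\varepsilon_m\lambda_*/(2m)$ does not depend on $\delta$. The extra space is $O(n^\mu)$, because $\lambda_*\le\mu$.

In its encoded variables, a block of $T_0^{\otimes\ell}$ has $O(n^{m\delta\mu})$ coefficients. So one iteration of Step 2 adds up that many scalar multiples of tiles. Using $\tau+|\lambda|=|\beta|$, the total for Step 2 is
\[
O\big(n^{\tau}\cdot n^{m\delta\mu}\cdot n^{|\lambda|-c}\big)=O\big(n^{|\beta|+m\delta\mu-c}\big).
\]
Choose $\delta$ with $m\delta\mu\le c/2$.
\end{proof}

\subsection{IO Complexity}

\begin{proof}[Proof of Theorem \ref{thm:io}]
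Take $\delta$ from Lemma \ref{lem:ac}, which gives the arithmetic bound. Each iteration of Step 2 runs inside fast memory and moves $O(n^\mu)$ words. In Steps 1 and 3 we charge $O(1)$ IO to each operation. By Observation \ref{obs:count}, the IO complexity is $O(n^{\tau+\mu-\theta}\log n)=O(n^{\tau+\mu-\theta/2})$.
\end{proof}

\section{Example}

\noindent\textbf{Cliques.} Let $k>h\ge2$. The $h$-uniform $k$-clique contraction has $k$ indices of range $n$ and one array for each set of $h$ indices. The case $h=k-1$ is $\LW_k$.

\begin{cor}
Over an infinite field, let all capacities be $n^\mu$ with $0<\mu<h$. Tiling is optimal among block algorithms for this contraction if and only if $h$ divides $k$. If $h$ does not divide $k$, then Theorem \ref{thm:io} applies.
\end{cor}
\begin{proof}
Averaging the constraints in \eqref{eq:tau} shows that $\lambda_i=\mu/h$ is optimal, so $\tau=k-k\mu/h$. A cut $L$ has value at most $\min\{k,h|L|\}-\mu|L|$. This is less than $\tau$ unless $|L|=k/h$. If $h$ divides $k$, a partition of the indices into $h$-sets is a cut of value $\tau$.
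\end{proof}

For graphs, tiling is therefore optimal among block algorithms for even cliques, and can be beaten for odd cliques.

\medskip\noindent\textbf{Tensor rank.} At $\mu=0$, block rank is tensor rank and $\tau=|\beta|$. So $\kappa=\tau$ exactly when some cut splits every $E_i$. Taking $\beta_i=\log_2N_i$ and $n=2^k$ in Theorem \ref{thm:main} gives the following.

\begin{cor}
Over an infinite field, let all $N_i\ge2$ and all $|E_i|\ge2$. The asymptotic rank of $\bigotimes_iU_{E_i}(N_i)$ equals $\prod_iN_i$ if and only if the hypergraph with edges $E_i$ is $2$-colorable.
\end{cor}

The triangle gives Strassen's $\omega<3$, and odd cycles give the qualitative result of \cite{CZ}. The corollary also covers hypergraphs with no edge of size two, such as the Fano plane.

Hypergraph $2$-colorability is NP-complete \cite{Lov}, a cut is a certificate for $\kappa=\tau$, and $\tau$ is the value of a linear program. So for rational $\beta$ and $\mu$, it is NP-complete to decide whether tiling is optimal among block algorithms.

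\medskip\noindent\textbf{Indices that fit in the tile.} Take six arrays in three pairs. For each way of choosing one array from each pair, take an index of range $n$ shared by these three arrays. With $\mu=1$, the tile $\lambda_i=1/4$ and the cut consisting of one pair show that $\tau=\kappa=6$.

Now add, for each pair, an index of range $n$ shared by that pair, and raise $\mu$ to $2$. The old tile extends over the whole range of the three new indices. Summing the six constraints gives $3|\lambda|\le12+3$, so still $\tau=6$. However, $\kappa<6$. Each array has five indices and any two arrays share one, so cuts of size $1$, $2$ and at least $3$ have values at most $3$, $5$ and $5$. Thus indices that tiling never cuts can destroy its optimality. This is why Lemma \ref{lem:core} needs condition (ii).

\medskip\noindent\textbf{An explicit algorithm for $\LW_4$.} Here two instances suffice. The identity is Pan's aggregation \cite{Pan} with four factors, and the point is to count its blocks.

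\begin{theorem}
Over any field, if $n^{6/5}\le M\le n^3$, then $\LW_4(n)$ has IO complexity $O(M(n^3/M)^{1.32})$ with a fast memory of $O(M)$ words.
\end{theorem}
\begin{proof}
Let $t=100$ and number the arrays by $a\in\mathbb Z_4$. Take two independent instances $f,g$ of $\LW_4(t^5)$. Write their indices as $(y,z)$ with $y\in[t^3]^4$ and $z\in[t^2]^4$. Arrange that $f_a$ omits $y_a$ and $z_a$, while $g_a$ omits $y_{a+1}$ and $z_a$. Then
\[
\LW_4(f)+\LW_4(g)=\sum_{y,z}\prod_a(f_a+g_a)-\sum_{\emptyset\ne K\subsetneq\mathbb Z_4}\ \sum_{y,z}\ \prod_{a\in K}g_a\prod_{a\notin K}f_a .
\]
In the first sum, each value of $y$ gives a block with capacities $t^6$. There are $t^{12}$ of these.

For each of the $14$ sets $K$, some $a\in K$ has $a+1\notin K$. Then $g_a$ and $f_{a+1}$ both omit $y_{a+1}$, so some coordinate of $y$ is omitted by no factor. Fix that coordinate and all of $z$. Each factor now has $(t^3)^2=t^6$ entries. So each $K$ costs $t^3\cdot t^8=t^{11}$ blocks. The two instances together need
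\[
r_0=t^{12}+14t^{11}
\]
blocks with capacities $t^6$, whereas tiling uses $2t^{12}$.

Put $\rho=2^{3/4}t^9$. Let $\ell$ be the least positive multiple of $4$ with $\rho^\ell\ge n^3/M$, and let $n_1=2^{\ell/4}t^{5\ell}$. Since $n_1^{9/5}\le\rho^\ell=O(n^{9/5})$, we have $n_1=O(n)$. Put $b=\lceil n/n_1\rceil$. After padding, $\LW_4(n)$ is a sum of $2^\ell$ instances of $\LW_4(t^{5\ell}b)$.

The $\ell$-th Kronecker power of the identity, multiplied by $\LW_4(b)$, computes these instances with $r_0^\ell$ blocks. Their capacities are $t^{6\ell}b^3=O(n^3/\rho^\ell)=O(M)$. Each block is evaluated in fast memory by summing its monomials. Copying, encoding and decoding cost $O(\ell\,r_0^\ell M)$, as in Section 4.1. Finally,
\[
\frac{\log r_0}{\log\rho}=\frac{24+\log_{10}1.14}{18+\frac34\log_{10}2}<1.32 ,
\]
and the strict inequality absorbs the factor $\ell$.
\end{proof}

\end{document}
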